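# Strong laws with rates for Kaplan–Meier integrals of ergodic lifetimes under i.i.d. censoring, with an application to the single functional index model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Kaplan–Meier integrals when the lifetimes and their covariates form an arbitrary stationary ergodic sequence, and the censoring times are i.i.d. and independent of that sequence. No mixing condition is imposed, and the integrals run over the whole observable range. We first prove the strong law of Stute and Wang for every integrable function. Under a censoring-weighted moment of order $p\in(1,2)$, the Kaplan–Meier integral is almost surely within $o(n^{1/p-1})$ of its complete-data counterpart, uniformly over classes satisfying an entropy bound. Under a weighted second moment, the difference obeys an exact law of the iterated logarithm. The main tool is a maximal inequality for the Kaplan–Meier weights, valid for every deterministic sequence of lifetimes. As an application, we obtain a strongly consistent conditional quantile estimator with an unknown functional index, given a bound on the Lipschitz link, an integrable covariate and a unique quantile inside the observable range.

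**Keywords:** Kaplan–Meier integral, ergodic theorem, maximal inequality, law of the iterated logarithm, conditional quantile, functional data

**MSC:** 62N01, 60F15, 62G20, 62M10

## 1 Introduction

Kadiri, Rabhi and Bouchentouf [11] estimate conditional quantiles in the single functional index model from dependent lifetimes censored by an i.i.d. sequence. Like many censored-data procedures, theirs replaces each complete-data average by an average with Kaplan–Meier weights. They assume strong mixing, stay away from the end of the censoring support, and leave the case of an unknown index open. Behind their problem lies a more basic one: when the lifetimes are dependent, does a Kaplan–Meier average behave almost surely like the average it replaces, and at what rate?

For independent data the theory is classical. Stute and Wang [20] proved the strong law under integrability alone, and Stute [18] added covariates. Chen and Lo [5] characterized the polynomial strong rates for the distribution function on the whole line, and Gu and Lai [10] proved laws of the iterated logarithm for it. Central limit theorems are due to Gill [9], Stute [19] and Akritas [1].

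For dependent data, the results we know of, such as those of Ying and Wei [22], Cai [4] and Anevski [2], need quantitative dependence conditions. Their rates and expansions concern intervals on which a fixed fraction of the sample remains at risk. The difficulty lies beyond such intervals, where a few observations receive large random weights. The reverse supermartingale that controls these weights in [20] rests on exchangeability, which a time series does not have.

We show that, with i.i.d. censoring, stationarity and ergodicity are enough:

- Theorem 3.1 extends the Stute–Wang theorem to all stationary ergodic sequences, under the same integrability condition.
- Theorem 3.2 extends the sufficiency part of the Chen–Lo strong rates to such sequences and to classes of unbounded functions, with the complete-data average as centering.
- Theorem 3.3 gives a strong linear representation and an exact law of the iterated logarithm under the usual weighted second moment. We have not found it for general integrands even with independent data.

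All three rest on Proposition 3.1, which controls the weight of an observation simultaneously in every window of consecutive indices containing it. The resulting bound is a stationary sequence, so Birkhoff's theorem applies to it. The closest earlier bounds, due to Gill [9], Zhou [23] and Lopez [13, Lemma 6.2], hold in probability for one sample at a time.

Section 2 describes the model and Section 3 gives the main results. Section 4 treats conditional quantiles with an unknown index. Section 5 contains remarks, and the lemmas are proved in Section 6.

## 2 The model and the estimates

### 2.1 The framework

The covariate $X_i$ takes values in any measurable space. The lifetime $T_i$ and the censoring time $C_i$ are nonnegative. We observe $X_i$, $Y_i=T_i\wedge C_i$ and $\delta_i=\mathbf 1_{\{T_i\le C_i\}}$ for $1\le i\le n$. Throughout, we assume:

**(H1)** $(X_i,T_i)_{i\in\mathbb Z}$ is strictly stationary and ergodic.

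**(H2)** $(C_i)_{i\in\mathbb Z}$ is i.i.d. with distribution function $G$, and is independent of $\mathcal T=\sigma((X_i,T_i):i\in\mathbb Z)$.

Atoms and ties are allowed. Put $\bar G(t)=\mathbb P(C_1\ge t)$. A lifetime with $\bar G(T)=0$ is never observed, so **every integrand $\varphi(x,t)$ is set equal to zero where $\bar G(t)=0$**. For $p\ge1$ define
$$
m_p(\varphi)=\mathbb E\big[|\varphi(X,T)|^p\,\bar G(T)^{1-p};\ \bar G(T)>0\big].
$$
The letters $C$ and $c$ denote positive constants, which are absolute unless stated otherwise.

### 2.2 The estimators

Let $d(u)$ be the number of observations censored at $u$. The Kaplan–Meier estimator of $\bar G$ is
$$
\bar G_n(t)=\prod_{u<t,\ d(u)>0}\Big(1-\frac{d(u)}{d(u)+\#\{j\le n:Y_j>u\}}\Big).
$$
With $\varphi_i=\varphi(X_i,T_i)$, set
$$
\widehat P_n\varphi=\frac1n\sum_{i=1}^n\frac{\delta_i\,\varphi(X_i,Y_i)}{\bar G_n(Y_i)},\qquad P_n\varphi=\frac1n\sum_{i=1}^n\varphi_i .
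$$
Terms with $\delta_i=0$ in the first sum are zero. Thus $\widehat P_n\varphi$ is the usual Kaplan–Meier integral [16], and $P_n\varphi$ is its unobservable complete-data counterpart.

### 2.3 A change of time

We may assume that $C_i=G^{-1}(1-e^{-E_i})$, where the $E_i$ are i.i.d. standard exponential and independent of $\mathcal T$. Put
$$
S_i=-\log\bar G(T_i)\in[0,\infty],\qquad y_i=S_i\wedge E_i .
$$
Almost surely, for all $i,j$, we have $C_j\ge T_i$ if and only if $E_j>S_i$. For a finite interval $I\subset\mathbb Z$, define
$$
R_I(s)=\#\{j\in I:y_j\ge s\},\qquad 
w_I(s)=\prod_{j\in I:\ \delta_j=0,\ E_j\le s}\Big(1-\frac1{R_I(E_j)}\Big)^{-1},
$$
and $\rho_I(s)=e^{-s}w_I(s)$. The subscript $n$ stands for $I=\{1,\dots,n\}$. An index $j$ is *at risk* at $s$ if $y_j\ge s$.

If $j$ is censored at $u$, then $R_n(E_j)$ counts the indices $l$ with $Y_l>u$ and those censored at $u$ with $E_l\ge E_j$. The factors belonging to $u$ therefore telescope, and
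$$
\rho_n(S_i)=\bar G(T_i)/\bar G_n(T_i)\qquad\text{whenever } i\le n,\ \delta_i=1 .
$$

Let $\psi_i=\delta_ie^{S_i}\varphi_i$, with $0\cdot\infty=0$. Then $\mathbb E[\psi_i\mid\mathcal T]=\varphi_i$ and $\mathbb E|\psi_i|^p=m_p(\varphi)$. Our basic decomposition is
$$
D_n:=n(\widehat P_n\varphi-P_n\varphi)=\sum_{i=1}^n(\psi_i-\varphi_i)+U_n,\qquad 
U_n=\sum_{i=1}^n\psi_i\big(\rho_n(S_i)-1\big). \tag{2.1}
$$
The sequence $(X_i,T_i,E_i)$ is ergodic, being the independent product of an ergodic sequence and an i.i.d. one. We also use the elementary bound
$$
\#\{i\le n:\ \delta_i=1,\ R_n(S_i)\le r\}\le r . \tag{2.2}
$$
Indeed, all these indices are at risk at the smallest of their times $S_i$.

## 3 Asymptotic study

### 3.1 Almost sure convergence

For $r\ge1$, let $u_r=6+\log r$ and $\omega(r)=u_r^3/\sqrt r$. The function $\omega$ is decreasing. If $S_i<\infty$, define
$$
Z_i=1\vee\sup_{I\ni i}\frac{|\rho_I(S_i)-1|}{\omega(R_I(S_i))},
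$$
where the right side is computed with $E_i$ replaced by $+\infty$. This replacement changes nothing when $\delta_i=1$. Put $Z_i=1$ if $S_i=\infty$.

By construction, $(Z_i)$ is jointly stationary and ergodic with the data, and $Z_i$ is independent of $E_i$ given $\mathcal T$.

**Proposition 3.1.** *For every fixed sequence of lifetimes and every $G$,*
$$
\mathbb P(Z_i>z\mid\mathcal T)\le C\exp(-cz^{1/5}),\qquad z>0 .
$$

*Proof.* Take $i=0$ and $t=S_0<\infty$. By monotone convergence, it suffices to treat windows $I\subset[-N,N]$, with constants independent of $N$.

We attach censoring clocks to ranks instead of individuals, a device familiar from the lookdown construction of Donnelly and Kurtz [6]. Let $\Pi$ be a Poisson process on $(0,\infty)\times(\mathbb Z\setminus\{0\})$ whose intensity $|\cdot|$ is Lebesgue measure times counting measure. Initially all $j$ with $0<|j|\le N$ are at risk. Individual $j$ leaves uncensored just after $S_j$ if it is still present. At a point $(s,r)$ of $\Pi$, censor the $|r|$-th individual at risk, counted outward from $0$ on the side given by the sign of $r$, if there is one.

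Each individual at risk is thereby censored at rate one. The resulting Markov chain has the same law as the original risk set process. Moreover, $\Pi$ does not depend on the lifetimes, and it satisfies the following bound.

**Lemma 3.1.** *Fix $t\ge0$. There is a variable $\xi\ge1$ with $\mathbb P(\xi>x)\le Ce^{-cx}$ and the following property. For every integer $m\ge1$, every interval $J\subset[t-u_m,t]\cap[0,\infty)$ and every nonincreasing $b:J\to\{0,\dots,m\}$, the set $A=\{(s,r):s\in J,\ 1\le r\le b(s)\}$ satisfies*
$$
\big|\Pi(A)-|A|\big|\le \xi u_m^3\sqrt m .
$$
*The same holds for its mirror image under $r\mapsto-r$.*

Fix $I\ni0$. Let $a(s)$ and $b(s)$ count the members of $I$ at risk to the left and to the right of $0$, and put $Q=a+b$. These are left-continuous nonincreasing step functions. A point $(s,r)$ censors a member of $I$ exactly when $-a(s)\le r\le b(s)$. If $s\le t$, it then multiplies $w_I$ by $1+1/Q(s)$.

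Write $w(J)$ for the product of these factors over an interval $J\subset[0,t]$. Different censorings have different values of $Q$, so
$$
w(J)\le 1+\sup_JQ . \tag{3.1}
$$

Suppose that $Q(s)\ge k\ge1$ and $t-s\le u_{Q(s)}$ throughout $J$. Lemma 3.1 applies to both halves of
$$
A_m=\{(s,r):s\in J,\ Q(s)\le m,\ -a(s)\le r\le b(s),\ r\ne0\}.
$$
Since $1/Q=\sum_{m\ge Q}1/(m(m+1))$,
$$
\sum_{\text{censorings in }J}\frac1{Q(s)}-|J|=\sum_{m\ge k}\frac{\Pi(A_m)-|A_m|}{m(m+1)} .
$$
Replacing $1/Q$ by $\log(1+1/Q)$ costs at most $\sum_{m\ge k}1/(2m^2)$. Hence, for an absolute constant $C_1$,
$$
\big|\log w(J)-|J|\big|\le C_1\xi\,\omega(k). \tag{3.2}
$$
Let $K$ be the least positive integer with $C_1\xi\omega(K)\le1$, so that $K\le C\xi^3$. Call $s\in[0,t]$ *good* if $Q(s)\ge K$ and $t-s\le u_{Q(s)}$.

*An upper bound for every window.* If all times are good, (3.2) gives $\rho_I(t)\le e$. Otherwise, let $s_0$ be the infimum of the times that are not good, and let $q=Q(s_0+)$. Either $q<K$ or $t-s_0\ge u_q$. In both cases $q+1\le Ke^{t-s_0}$. Apply (3.2) on $[0,s_0)$ and (3.1) on $(s_0,t]$, and allow a factor $2$ at $s_0$. This yields
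$$
\rho_I(t)\le 2eK . \tag{3.3}
$$

*A two-sided bound when $k:=Q(t)\ge K$.* We claim that every time is then good. If not, let $s_1$ be the supremum of those that are not. Left continuity gives $t-s_1\ge u_{Q(s_1)}$. But (3.2) and (3.1), applied on $(s_1,t]$, give
$$
t-s_1\le1+\log(1+Q(s_1))<u_{Q(s_1)},
$$
a contradiction. Thus (3.2) holds on $[0,t]$, and $|\rho_I(t)-1|\le C\xi\omega(k+1)$.

If instead $k<K$, then $\omega(k+1)\ge K^{-1/2}$, and (3.3) gives $|\rho_I(t)-1|\le CK^{3/2}\omega(k+1)$. Since $R_I(t)=k+1$, we obtain $Z_0\le C\xi^5$. $\square$

In particular, almost surely for all large $n$,
$$
\max_{1\le i\le n}Z_i\le C\log^5n . \tag{3.4}
$$
Conditional independence of $Z_i$ and $E_i$ also gives
$$
\mathbb E|\psi_iZ_i|^p\le C\,m_p(\varphi),\qquad 1\le p\le2 . \tag{3.5}
$$

**Theorem 3.1.** *Assume (H1)–(H2) and $m_1(\varphi)<\infty$. Then*
$$
\widehat P_n\varphi\longrightarrow\mathbb E\big[\varphi(X,T);\ \bar G(T)>0\big]\qquad\text{almost surely and in }L^1 .
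$$
*Moreover, $\mathbb P(\sup_n\widehat P_n|\varphi|>x)\le C\,m_1(\varphi)/x$ for all $x>0$.*

*Proof.* We use the following consequence of Proposition 3.1.

**Lemma 3.2.** *If $1\le p<2$ and $m_p(\varphi)<\infty$, then*
$$
\sum_{i\le n}|\psi_i|\,|\rho_n(S_i)-1|=o(n^{1/p})\qquad\text{almost surely}.
$$

With $p=1$, this gives $U_n=o(n)$. Almost sure convergence follows from (2.1) and Birkhoff's theorem. Next,
$$
\widehat P_n|\varphi|\le \frac Cn\sum_{i\le n}|\psi_i|Z_i .
$$
By (3.5), the right side is an ergodic average of an integrable variable. It is therefore uniformly integrable, which gives convergence in $L^1$. The maximal ergodic theorem gives the last assertion. $\square$

### 3.2 Uniform rates of convergence

Under (H1) alone, $P_n\varphi$ can converge arbitrarily slowly. The additional error caused by censoring nevertheless has a universal rate. Consider a class $\mathcal F$ of integrands with measurable envelope $\Phi$, such that:

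**(H3)** Every member of $\mathcal F$ is a pointwise limit of a sequence from a fixed countable subclass. There is $A<\infty$ such that, for every finitely supported measure $\nu$ with $\|\Phi\|_{L^2(\nu)}>0$, the covering numbers satisfy
$$
\log N\big(u\|\Phi\|_{L^2(\nu)},\mathcal F,L^2(\nu)\big)\le Au^{-2},\qquad 0<u\le1 .
$$

This covers a single function, the class $\{\varphi\mathbf 1_{\{T\le t\}}:t\ge0\}$, and the single index class of Section 4 when the covariate is bounded.

**Theorem 3.2.** *Assume (H1)–(H3), $1\le p<2$ and $m_p(\Phi)<\infty$. Then*
$$
\sup_{f\in\mathcal F}|\widehat P_nf-P_nf|=o(n^{1/p-1})\qquad\text{almost surely}.
$$

*Proof.* In (2.1), Lemma 3.2 applied to $\Phi$ bounds $U_n$ uniformly over $\mathcal F$. The other term is handled by the next lemma.

**Lemma 3.3.** *Under the assumptions of Theorem 3.2, almost surely*
$$
\sup_{f\in\mathcal F}\Big|\sum_{i\le n}(\delta_ie^{S_i}-1)f(X_i,T_i)\Big|=o(n^{1/p}).
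$$

Dividing by $n$ completes the proof. $\square$

### 3.3 The exact rate under a second moment

Let $M_i(s)=\mathbf 1_{\{E_i\le s,\ \delta_i=0\}}-y_i\wedge s$. Given $\mathcal T$, these are independent martingales with predictable variation $y_i\wedge s$. Put $\mu(s)=\mathbb E[\varphi_0\mid S_0\ge s]$, with $\mu(s)=0$ when the conditioning event is null. Define
$$
\eta_i=\int_0^\infty e^s\big(\mu(s)-\varphi_i\big)\,dM_i(s).
$$
This is the censoring part of the influence function known from the independent case [15]. Its variance is
$$
\sigma^2=\int_0^\infty e^s\,\mathbb E\big[(\varphi_0-\mu(s))^2;\ S_0\ge s\big]ds\le m_2(\varphi).
$$
For continuous $G$, this equals $\int\operatorname{Var}(\varphi_0\mid T_0\ge u)\,\mathbb P(T_0\ge u)\,\bar G(u)^{-2}dG(u)$.

**Theorem 3.3.** *Assume (H1)–(H2) and $m_2(\varphi)<\infty$. Then, almost surely,*
$$
\widehat P_n\varphi=P_n\varphi+\frac1n\sum_{i=1}^n\eta_i+o\Big(\sqrt{\frac{\log\log n}{n}}\Big) \tag{3.6}
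$$
*and, for either sign,*
$$
\limsup_{n\to\infty}\ \pm\sqrt{\frac n{2\log\log n}}\,\big(\widehat P_n\varphi-P_n\varphi\big)=\sigma .
$$

*Proof.* The $\eta_i$ are stationary ergodic martingale differences for the filtration $\mathcal T\vee\sigma(E_j:j\le i)$. By Stout's theorem [17], they obey the law of the iterated logarithm with constant $\sigma$. It remains to prove (3.6), for which we need two results.

**Lemma 3.4.** *If $m_2(\varphi)<\infty$, then almost surely*
$$
\limsup_n \frac{|D_n|}{\sqrt{n\log\log n}}\le C\sqrt{m_2(\varphi)} .
$$

**Lemma 3.5.** *Formula (3.6) holds if $\varphi$ is bounded and $\varphi_0=0$ on $\{S_0>\bar s\}$, for some finite $\bar s$ with $\mathbb P(S_0\ge\bar s)>0$.*

The functions in Lemma 3.5 are dense for the norm $\sqrt{m_2}$. The remainder $D_n-\sum_{i\le n}\eta_i$ is linear in $\varphi$. By Lemma 3.4 and Stout's theorem, its absolute value divided by $\sqrt{n\log\log n}$ has upper limit at most $C\sqrt{m_2(\varphi)}$. Apply this bound to $\varphi$ minus a sequence of approximants, and apply Lemma 3.5 to the approximants. This proves (3.6). $\square$

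## 4 Conditional quantiles with an unknown functional index

Let $X$ take values in a separable Hilbert space $\mathcal H$. Fix $\gamma\in(0,1)$ and $B>0$, and let
$$
\mathcal Q=\big\{x\mapsto g(\langle\theta,x\rangle):\ \|\theta\|\le1,\ |g(0)|\le B,\ g\text{ is }B\text{-Lipschitz}\big\}.
$$
We assume:

**(A1)** $\mathbb E\|X\|<\infty$.

**(A2)** For some $\zeta\in\mathcal Q$, almost surely $\mathbb P(T\le t\mid X)<\gamma$ for all $t<\zeta(X)$ and $\mathbb P(T\le t\mid X)>\gamma$ for all $t>\zeta(X)$.

**(A3)** $\zeta(X)<\sup\{t:\bar G(t)>0\}$ almost surely.

Put $f_q(x,t)=(q(x)-t)_+\mathbf 1_{\{\bar G(t)>0\}}$. The indicator equals one at every uncensored observation, so the criterion
$$
\widehat{\mathcal R}_n(q)=\widehat P_nf_q-\frac\gamma n\sum_{i=1}^nq(X_i)
$$
is computable from the data. Let $\widehat\zeta_n$ be any minimizer over $\mathcal Q$. Define $\mathcal R_n$ by replacing $\widehat P_n$ with $P_n$, and let $\mathcal R=\mathbb E\mathcal R_n$.

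**Theorem 4.1.** *Assume (H1)–(H2) and (A1)–(A3).*

*(i) For every compact subset $\mathcal S$ of the support of $X$,*
$$
\sup_{x\in\mathcal S}|\widehat\zeta_n(x)-\zeta(x)|\longrightarrow0\qquad\text{almost surely}.
$$

*(ii) If also $\|X\|\le1$ and $\mathbb E[\bar G(T)^{1-p};\bar G(T)>0]<\infty$ for some $p\in[1,2)$, then almost surely*
$$
\mathcal R(\widehat\zeta_n)-\mathcal R(\zeta)\le2\sup_{\mathcal Q}|\mathcal R_n-\mathcal R|+o(n^{1/p-1}).
$$

*Proof.* (i) Give the unit ball its weak topology and the links the topology of locally uniform convergence. The set of pairs $(\theta,g)$ is then compact and metrizable, and $g(\langle\theta,x\rangle)$ is continuous on it for each $x$. In particular, minimizers exist.

The functions $q$ and $f_q$ are bounded by $B(1+\|x\|)$. By compactness and dominated convergence, both classes are covered by finitely many $L^1$ brackets of any given size. Apply Theorem 3.1 and Birkhoff's theorem to the endpoints. Since $\widehat P_n$ is a positive measure, we get $\sup_{\mathcal Q}|\widehat{\mathcal R}_n-\mathcal R|\to0$ almost surely. Every limit point of the estimated pairs therefore minimizes the continuous function $\mathcal R$.

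The convex function $z\mapsto\mathbb E[(z-T)_+\mathbf 1_{\{\bar G(T)>0\}}\mid X]-\gamma z$ has right derivative $\mathbb P(T\le z,\bar G(T)>0\mid X)-\gamma$. By (A2)–(A3), this is negative for $z<\zeta(X)$ and positive for $z>\zeta(X)$. Every minimizer of $\mathcal R$ thus equals $\zeta$ almost everywhere, hence on the support of $X$ by continuity. This gives pointwise convergence on the support. It is uniform on $\mathcal S$ because all members of $\mathcal Q$ are $B$-Lipschitz.

(ii) Let $\nu$ be a finitely supported probability on the unit ball. By Sudakov's inequality [12], the functionals $\langle\theta,\cdot\rangle$ have $L^2(\nu)$ entropy at most $Cu^{-2}$ at radius $u$. The links, restricted to $[-1,1]$, have uniform entropy at most $C/u$ at radius $Bu$. Hence $\{f_q\}$ satisfies (H3) with $\Phi=2B\mathbf 1_{\{\bar G(t)>0\}}$. Theorem 3.2 gives $\sup_{\mathcal Q}|\widehat{\mathcal R}_n-\mathcal R_n|=o(n^{1/p-1})$, and (ii) follows from $\widehat{\mathcal R}_n(\widehat\zeta_n)\le\widehat{\mathcal R}_n(\zeta)$. $\square$

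## 5 Concluding remarks

**The moment conditions.** Integrability cannot be dropped from Theorem 3.1: if $\varphi\ge0$ and $m_1(\varphi)=\infty$, truncation shows that $\widehat P_n\varphi\to\infty$. For the distribution function and $1<p<2$, the moment condition of Theorem 3.2 is the one that Chen and Lo [5] show to be necessary for independent continuous data with a fully observable lifetime range. We do not claim necessity in Theorem 3.3.

**The role of mixing.** Dependence conditions are needed only for the complete-data error. Suppose, for example, that the strong mixing coefficients are $O(k^{-a})$ with $a>1$, as in [11]. If $\varphi$ is bounded and $m_2(\varphi)<\infty$, then Rio's theorem [14] and Theorem 3.3 give $\widehat P_n\varphi-\mathbb E\varphi_0=O(\sqrt{\log\log n/n})$ almost surely.

**Limits of the results.** Theorem 4.1 needs neither a known index nor small ball or mixing conditions. Its convergence is almost sure rather than almost complete, and its rate concerns only the effect of censoring. All our proofs use the independence of the censoring times.

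## 6 Proofs of technical lemmas

*Proof of Lemma 3.1.* This is a dyadic bound of the kind used for lower layers; compare Dudley [7]. For a rectangle $V$ and $z\ge1$, Bernstein's inequality gives
$$
\mathbb P\big(|\Pi(V)-|V||>z(1+\sqrt{|V|})\big)\le2e^{-cz}.
$$
Consider rectangles with base in $[t-u_m,t]\cap[0,\infty)$ and ranks in $[1,m]$ or $[-m,-1]$. Rounding the ends of the base inward or outward to multiples of $1/m$ changes the area by at most $2$ and leaves $O(m^4u_m^2)$ rectangles. Take $z=xu_m$ and sum over these rectangles and over $m$. We obtain $\xi_0\ge1$, with $\mathbb P(\xi_0>x)\le Ce^{-cx}$, such that for every $m$ and every such rectangle
$$
|\Pi(V)-|V||\le\xi_0u_m(1+\sqrt{|V|}). \tag{6.1}
$$

Choose $2^{l_0}\in[\sqrt m,2\sqrt m)$. Round $b$ down and up to multiples of $2^{l_0}$. This sandwiches $A$ between two sets of the same form, of height at most $3m$, whose areas differ by at most $2u_m\sqrt m$.

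Decompose either set according to the binary expansion of its height. For $l\ge l_0$ and $j\ge0$, the times at which the height lies in $[(2j+1)2^l,(2j+2)2^l)$ form an interval $J_{lj}$. The set is the disjoint union of the rectangles $J_{lj}\times(2j2^l,(2j+1)2^l]$.

For fixed $l$, there are at most $3m2^{-l}$ nonempty rectangles, and their bases are disjoint. By Cauchy–Schwarz, the sum of $1+\sqrt{|V|}$ over them is at most $3\sqrt m+\sqrt{3mu_m}$. There are $O(u_m)$ values of $l$. Applying (6.1) with $3m$ in place of $m$ proves the lemma with $\xi=C\xi_0$. $\square$

*Proof of Lemma 3.2.* Let $p'\in(2,\infty]$ be conjugate to $p$. By (2.2) and Hölder's inequality,
$$
\sum_{i\le n}|\psi_i||\rho_n(S_i)-1|\le\Big(\sum_{i\le n}|\psi_iZ_i|^p\Big)^{1/p}\|\omega\|_{\ell^{p'}},
$$
and $\|\omega\|_{\ell^{p'}}<\infty$. By (3.5) and Birkhoff's theorem, the left side divided by $n^{1/p}$ has upper limit at most $C_p\,m_p(\varphi)^{1/p}$.

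If $|\varphi|/\bar G$ is bounded, (2.2) and (3.4) bound the left side by $O(\sqrt n\log^8n)=o(n^{1/p})$. Split $\varphi$ according to whether $|\varphi|/\bar G\le b$, and let $b\to\infty$. $\square$

*Proof of Lemma 3.3.* Here constants may depend on $p$ and $A$. The standard inequalities used are in [12]. Fix $r\in(p,2)$.

Take points $z_1,\dots,z_k$, numbers $a_i$ and independent random signs $\epsilon_i$. Put $v_i=|a_i|\Phi(z_i)$. Dudley's entropy bound for $\nu=\sum a_i^2\delta_{z_i}$, truncated at $u=k^{-1/2}$, gives
$$
\mathbb E\sup_f\Big|\sum_i\epsilon_ia_if(z_i)\Big|\le C\log(2k)\|v\|_2 .
$$
Arrange the $v_i$ in decreasing order, so that $v_j\le\|v\|_rj^{-1/r}$. Apply the bound separately to each group $2^l\le j<2^{l+1}$. Since $r<2$, the resulting bounds sum to $C\|v\|_r$. Kahane's inequality then yields
$$
\mathbb E\sup_f\Big|\sum_i\epsilon_ia_if(z_i)\Big|^r\le C\sum_iv_i^r. \tag{6.2}
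$$

Let $N$ run through the powers of two, and put $\Psi_i=\delta_ie^{S_i}\Phi_i$, where $\Phi_i=\Phi(X_i,T_i)$. First retain only the indices with $e^{S_i}\Phi_i\le N^{1/p}$. Let $H_N$ be the maximum over $n\le N$ of the resulting supremum. Given $\mathcal T$, the summands are independent and centered. Doob's inequality, symmetrization and (6.2) give
$$
\sum_NN^{-r/p}\,\mathbb EH_N^r\le C\sum_NN^{1-r/p}\,\mathbb E[\Psi_0^r;\Psi_0\le N^{1/p}]\le C\,\mathbb E\Psi_0^p<\infty .
$$
Hence $H_N=o(N^{1/p})$ almost surely.

The other indices contribute at most
$$
H_N'=\sum_{i\le N}(\Psi_i+\Phi_i)\mathbf 1_{\{e^{S_i}\Phi_i>N^{1/p}\}}.
$$
If $p>1$, then
$$
\sum_NN^{-1/p}\,\mathbb EH_N'=2\sum_NN^{1-1/p}\,\mathbb E[\Psi_0;\Psi_0>N^{1/p}]<\infty,
$$
so $H_N'=o(N^{1/p})$ almost surely. If $p=1$, apply Birkhoff's theorem with a fixed threshold and let that threshold tend to infinity. $\square$

For the last two proofs, put
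$$
M^n=\sum_{j\le n}M_j,\qquad \Lambda_n(s)=\int_0^s\frac{dM^n}{R_n}.
$$
Different censorings have different values of $R_n$, and $0\le-\log(1-1/r)-1/r\le1/(r-1)-1/r$. Therefore
$$
|\log\rho_n(s)-\Lambda_n(s)|\le2/R_n(s)\qquad\text{whenever }R_n(s)\ge2. \tag{6.3}
$$

*Proof of Lemma 3.4.* By homogeneity, assume $m_2(\varphi)=1$. Let $N$ run through the powers of two, and put
$$
L=\log N,\qquad\lambda=\log L,\qquad\varepsilon=L^{-20}.
$$
We show that $\max_{n\le N}|D_n|\le C\sqrt{N\lambda}$. All bounds below hold almost surely for all large $N$.

We work conditionally on $\mathcal T$ and use the martingale Bernstein inequality [21, Lemma 2.1]. For a martingale $W$ starting at zero with jumps bounded by $b$, it gives
$$
\mathbb P\big(\exists s:\ |W(s)|>2\sqrt{vx}+2bx,\ \langle W\rangle(s)\le v\big)\le2e^{-x}. \tag{6.4}
$$
By Borel–Cantelli, we may apply it to $L^{O(1)}$ martingales at once with $x=C\lambda$, or to $N^{O(1)}$ martingales with $x=CL$. The same applies to sums of bounded independent variables.

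*Step 1: preliminary bounds.* We have $\mathbb E[e^{2y_i}\mid\mathcal T]\le2e^{S_i}$. Birkhoff's theorem and (3.5) therefore give
$$
\sum_{i\le N}\big(\varphi_i^2e^{S_i}+\psi_i^2Z_i^2+\varphi_i^2e^{2y_i}\big)\le CN. \tag{6.5}
$$
Also $\max_{i\le N}E_i\le2L$. By Stout's theorem, $\max_{n\le N}|D_n-U_n|\le C\sqrt{N\lambda}$, so we may bound either $D_n$ or $U_n$.

By (6.5) and Cauchy–Schwarz, any $O(\lambda)$ indices contribute $O(\sqrt{N\lambda})$ to any $U_n$ with $n\le N$. We may discard such sets of indices.

*Step 2: a small set of sample sizes.* Let $\Gamma=\varepsilon\mathbb Z\cap[0,2L]$ and
$$
\bar R_n(s)=\mathbb E[R_n(s)\mid\mathcal T]=e^{-s}\#\{j\le n:S_j\ge s\}.
$$
Partition $\{1,\dots,N\}$ greedily into maximal blocks $[k,k']$ such that
$$
\bar R_{k'}(s)\le(1+\varepsilon)\bar R_k(s)\quad(s\in\Gamma),\qquad
\sum_{k<i\le k'}\varphi_i^2e^{S_i}\le\varepsilon\sum_{i\le N}\varphi_i^2e^{S_i}. \tag{6.6}
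$$
The partition depends only on $\mathcal T$. Passing from one left endpoint to the next violates one of these inequalities. This can happen $O(L/\varepsilon)$ times for each $s\in\Gamma$, and at most $1/\varepsilon$ times for the last inequality. Hence there are $L^{O(1)}$ blocks.

Bernstein's inequality gives, on $\Gamma$ and for every block,
$$
\tfrac12\bar R_k-C\lambda\le R_k\le2\bar R_k+C\lambda,\qquad R_{k'}-R_k\le4\varepsilon R_k+C\lambda. \tag{6.7}
$$
Choose $r_0=\lceil C_0\lambda\rceil$, with $C_0$ so large that $R_k/4\le\bar R_k\le4R_k$ at every grid point where $R_k\ge r_0$. For $r\ge r_0$, let $\tau_r=\sup\{s:R_k(s)\ge r\}$, with $\tau_r=0$ if $k<r$. This is a stopping time, and $\tau_r\le2L$. We claim that
$$
\int_0^{\tau_r}\frac{ds}{R_k}\le\frac Cr,\qquad
\kappa_r:=\int_0^{\tau_r}\log\frac{R_{k'}}{R_k}\,ds\le C\Big(\varepsilon L+\frac\lambda r\Big). \tag{6.8}
$$

Assume $k\ge r$, and let $s^*$ be the last grid point in $[0,\tau_r]$. Since $e^s\bar R_k(s)$ is nonincreasing, $R_k(s)\ge re^{s^*-s}/16$ at grid points $s\le s^*$. Monotonicity of $R_k$ gives the first bound.

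For the second, let $s^-$ be the last grid point in $[0,s]$. By (6.7),
$$
\log\frac{R_{k'}(s)}{R_k(s)}\le4\varepsilon+\frac{C\lambda}{R_k(s)}+\log\frac{R_k(s^-)}{R_k(s)} .
$$
The last term integrates to at most $\varepsilon\log N$, by telescoping over the grid cells. This proves (6.8).

*Step 3: the left endpoints.* Put $\tau=\tau_{r_0}$. Up to time $\tau$, the martingale $\Lambda_k$ has jumps at most $1/r_0$ and variation at most $C/r_0$. By (6.3) and (6.4),
$$
\rho_k\le C_2\quad\text{on }[0,\tau] \tag{6.9}
$$
for an absolute constant $C_2$.

Let $b=\sqrt{N/\lambda}$ and $\varphi_i'=\varphi_i\mathbf 1_{\{|\varphi_i|e^{S_i}\le b\}}$. Replacing $\varphi_i$ by $\varphi_i'$ changes $D_k$ by at most
$$
\frac Cb\sum_{i\le N}\big(\varphi_i^2e^{S_i}+\psi_i^2Z_i\big)\le C\sqrt{N\lambda}.
$$
We now follow Efron's redistribution of mass [8] through time, setting
$$
W(s)=\sum_{i\le k}\varphi_i'\big(\mathbf 1_{\{E_i>s\wedge S_i\}}w_k(s\wedge S_i)-1\big).
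$$
Then $W(0)=0$, and $W(\infty)$ is the modified $D_k$. The process changes only at censorings. If $j$ is censored at $s\le\tau$, its jump is
$$
w_k(s-)\frac{R_k(s)}{R_k(s)-1}\big(\bar\varphi(s)-\varphi_j'\big),
$$
where $\bar\varphi(s)$ is the mean of the $\varphi_i'$ at risk. These possible jumps sum to zero over the risk set, and each occurs at rate one. Hence $W(\cdot\wedge\tau)$ is a martingale.

Stop it also when $\rho_k$ first exceeds $C_2$; by (6.9), this has no effect for large $N$. Since $e^s|\varphi_j'|\le b$ for every $j$ at risk, its jumps are at most $Cb$. Its variation is at most $C\sum_{j\le N}\varphi_j^2e^{2y_j}\le CN$. Thus (6.4) gives $|W(\tau)|\le C\sqrt{N\lambda}$.

Only the terms with $y_j>\tau$ change after $\tau$, and there are fewer than $r_0$ of them. Each changes by at most $C(|\psi_j|Z_j+|\varphi_j|e^{y_j})$. By (6.5), their total change is at most $C\sqrt{Nr_0}$. We conclude that $|D_k|+|U_k|\le C\sqrt{N\lambda}$ for every left endpoint $k$.

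*Step 4: the observations added within a block.* For $k<n\le k'$,
$$
U_n-U_k=\sum_{k<i\le n}\psi_i(\rho_n(S_i)-1)+\sum_{i\le k}\psi_i\big(\rho_n(S_i)-\rho_k(S_i)\big). \tag{6.10}
$$
By (6.5) and (6.6), the sum $\sum_{k<i\le k'}\min\{1,\psi_i^2/(\varepsilon N)\}$ has conditional mean at most $C$. By Bernstein's inequality, it is at most $C\lambda$ for every block.

We may therefore discard the indices with $\psi_i^2>\varepsilon N$, and the others satisfy $\sum\psi_i^2\le C\lambda\varepsilon N$. By (2.2), (3.4) and Cauchy–Schwarz, they contribute at most
$$
C\sqrt{\lambda\varepsilon N}\,L^5\Big(\sum_{r\le N}\omega(r)^2\Big)^{1/2}\le C\sqrt{\lambda\varepsilon N}\,L^{17/2}\le C\sqrt{N\lambda}
$$
to the first sum in (6.10).

*Step 5: the change in the old weights.* Put $\Delta_n=\Lambda_n-\Lambda_k$ on $[0,\tau]$. The two compensators cancel, so $\Delta_n$ changes only by jumps. For $r\in\{r_0,2r_0,4r_0,\dots\}$ with $r\le N$, we give two bounds on
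$$
d_r=\max_{k<n\le k'}\ \sup_{s\le\tau_r}|\Delta_n(s)| .
$$

First, censoring $j\le k$ changes $\Delta_n$ by at most $1/R_k-1/R_{k'}$. Censoring $j\in(k,k']$ changes it by at most $1/R_j$. The increasing process with these jumps does not depend on $n$. Up to $\tau_r$, its jumps are at most $1/r$ and its compensator is at most
$$
\int_0^{\tau_r}\Big(1-\frac{R_k}{R_{k'}}+\sum_{l=R_k+1}^{R_{k'}}\frac1l\Big)ds\le2\kappa_r .
$$
The compensated process thus has variation at most $2\kappa_r/r$. Using (6.8), and (6.4) with $x=C\lambda$, we obtain
$$
d_r\le C(\varepsilon L+\lambda/r). \tag{6.11}
$$

Second, for each fixed $n$, the martingale $\Delta_n(\cdot\wedge\tau_r)$ has jumps at most $1/r$. Its variation is
$$
\int_0^{\tau_r}\Big[R_k\Big(\frac1{R_k}-\frac1{R_n}\Big)^2+\frac{R_n-R_k}{R_n^2}\Big]ds
=\int_0^{\tau_r}\Big(\frac1{R_k}-\frac1{R_n}\Big)ds\le\frac{\kappa_r}r .
$$
Applying (6.4) to every $n$, with $x=CL$, gives
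$$
d_r\le C\big(L\sqrt{\varepsilon/r}+L/r\big). \tag{6.12}
$$

By (6.3), (6.9) and (6.11), we have $|\rho_n-\rho_k|\le C(d_r+1/r)$ on $[0,\tau_r]$. By (2.2), at most $2r$ uncensored indices $i\le k$ have $r\le R_k(S_i)<2r$. Use (6.11) for $r\le L^2$ and (6.12) for $r>L^2$. Summing over the dyadic values of $r$,
$$
\sum_{\substack{i\le k,\ \delta_i=1\\ R_k(S_i)\ge r_0}}\big(\rho_n(S_i)-\rho_k(S_i)\big)^2
\le C\sum_{r\le L^2}\Big(r\varepsilon^2L^2+\frac{\lambda^2}r\Big)+C\sum_{r>L^2}\Big(\varepsilon L^2+\frac{L^2}r\Big)\le C\lambda .
$$
Fewer than $r_0$ uncensored indices are omitted, and they may be discarded. Cauchy–Schwarz and (6.5) now bound the second sum in (6.10) by $C\sqrt{N\lambda}$. Together with Steps 3 and 4, this proves the lemma. $\square$

*Proof of Lemma 3.5.* This is the classical linearization on a compact interval, as in [3]. The $\psi_i$ are bounded, and $R_n(\bar s)/n$ has a positive limit. By (3.4) and (6.3),
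$$
U_n=\int_0^{\bar s}h_n\,dM^n+O(\log^{16}n),\qquad h_n(s)=\frac{\sum_{i\le n}\psi_i\mathbf 1_{\{S_i\ge s\}}}{R_n(s)} .
$$
By the Glivenko–Cantelli theorem for ergodic sequences, $h_n$ converges uniformly on $[0,\bar s]$ to $h(s)=e^s\mu(s)$. The total variations of the $h_n$ remain bounded.

Direct integration gives $\psi_i-\varphi_i=-\varphi_i\int_0^\infty e^s\,dM_i(s)$, and $h$ vanishes beyond $\bar s$. It therefore remains to prove that
$$
\int_0^{\bar s}(h_n-h)\,dM^n=o(\sqrt{n\log\log n}). \tag{6.13}
$$

Fix $a>0$ and an interval $[u,u+a]$. Given $\mathcal T$, for $|\beta|\le1$, the quantity
$$
\sup_{u\le s\le u+a}\exp\{\beta(M^n(s)-M^n(u))\}
$$
is a submartingale in $n$. By Doob's inequality in $s$ and the exponential martingale of a counting process, its mean is at most $4e^{na\beta^2}$.

Take $\beta=\pm\sqrt{\lambda/(Na)}$, with $N$, $L$ and $\lambda$ as in the preceding proof. Except with probability $8L^{-2}$, all these increments are at most $3\sqrt{aN\lambda}$ in absolute value for $n\le N$. These probabilities are summable over dyadic $N$.

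Let $\bar M^n$ be the right-continuous step function obtained by sampling $M^n$ on the grid $a\mathbb Z$. Almost surely for large $n$,
$$
\sup_{[0,\bar s]}|M^n-\bar M^n|\le C\sqrt{an\log\log n}.
$$
For fixed $a$, the total variation of $\bar M^n$ on $[0,\bar s]$ is $O(\sqrt{n\log\log n})$. Hence $\int(h_n-h)\,d\bar M^n=o(\sqrt{n\log\log n})$. Integration by parts bounds the rest of (6.13) by $C_{\varphi,\bar s}\sqrt{an\log\log n}$, with a constant independent of $a$. Letting $a\downarrow0$ along a sequence proves (6.13). $\square$
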